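# How incomplete is probabilistic resolution? Worst-case loss on propositional clauses, with and without abnormality literals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Resolution is complete for clauses weighted by lower bounds of a necessity measure, but not for lower bounds of a probability. This paper measures the failure for classically consistent propositional bases and clausal queries, with $n$ letters outside the query. We compare the probability of error certified by resolution with the largest one that the base permits. Up to polynomial factors, the worst ratio lies between $2^{n-2\sqrt n}$ and $2^{n-\sqrt{2n}}$. If each clause is first rewritten with its own abnormality literal, which makes no difference in possibilistic logic, the worst ratio falls to $(\ln 2+o(1))\,n$. The constant $\ln 2$ is exact. The proof shows that covering the Boolean cube by subcubes has asymptotically the same worst integrality gap as covering it by arbitrary sets.

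## 1. Introduction

Deduction from probability bounds has been approached in two ways. Adams and Levine [1] and Nilsson [13] obtain optimal bounds by linear programming. Frisch and Haddawy [8] propagate bounds by local rules, and Lukasiewicz [12] shows that such rules can be very incomplete for conditional constraints. Dubois, Lang and Prade [6] prove that resolution is complete for necessity-valued clauses, and show on three clauses that its probabilistic analogue is not. In a separate note, they observe that an uncertain clause can be replaced by a certain clause containing an abnormality literal, together with an uncertain denial of that literal. These two observations suggest a question which does not seem to have been asked. How much can probabilistic resolution lose, and how much of the loss do abnormality literals recover?

Existing results give partial answers. Lower bounds on proof length (Chvátal and Szemerédi [5]) imply that the loss can be exponential in the number $n$ of letters. The decision trees of Impagliazzo, Matthews and Paturi [10], applied directly, bound it by $2^{n-\sqrt{n/30}}$ times a polynomial. With abnormality literals the loss will turn out to be an integrality gap of set covering, which is at most $1+n\ln 2$ by Lovász [11] and Chvátal [4]. This bound is asymptotically tight for arbitrary sets of interpretations (see [3]). A clause, however, can only exclude a subcube, and the embeddings of set covering into subcubes of Allender et al. [2] use too many letters to preserve the constant.

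Here we treat classically consistent propositional bases and clausal queries. We first express the problem in terms of covers. Then we show that plain resolution loses a worst-case factor $2^{n-\Theta(\sqrt n)}$, the coefficient of $\sqrt n$ lying between $\sqrt2$ and $2$. Lastly, we prove the main result: with abnormality literals the factor is asymptotic to $n\ln 2$. Its proof rests on a large deviation estimate for random clauses, strong enough to apply simultaneously to all sub-bases of a given size.

## 2. Background

Clauses are non-tautological sets of propositional literals. For necessity measures, the resolution rule used in [6] is

$$\frac{N(v\vee c')\ge\alpha\qquad N(\neg v\vee c'')\ge\beta}{N(c'\vee c'')\ge\min(\alpha,\beta)}\tag{1}$$

and its probabilistic analogue is

$$\frac{\mathrm{Prob}(v\vee c')\ge\alpha\qquad \mathrm{Prob}(\neg v\vee c'')\ge\beta}{\mathrm{Prob}(c'\vee c'')\ge\max(0,\alpha+\beta-1)}.\tag{2}$$

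Call $1-\alpha$ the *doubt* of a clause with weight $\alpha$. Rule (2) adds doubts and truncates the sum at 1. We use the following notation.

- A *base* $\mathcal H$ is a finite list of pairs $(c_i,\varepsilon_i)$, each meaning $\mathrm{Prob}(\neg c_i)\le\varepsilon_i$. It is *classically consistent* if some interpretation satisfies all the $c_i$.
- For a query clause $c$, $u(\mathcal H,c)$ is the maximum of $\mathrm{Prob}(\neg c)$ over the probabilities satisfying $\mathcal H$.
- $\mathrm{res}(\mathcal H,c)$ is the least doubt of an empty clause derived by (2), after the negations of the literals of $c$ have been added with doubt 0. It is 1 if there is no refutation.
- $\mathcal H^{ab}$ is obtained by replacing each $(c_i,\varepsilon_i)$ with $(c_i\vee ab_i,0)$ and $(\neg ab_i,\varepsilon_i)$, where $ab_i$ is a new letter.

Queries never contain the letters $ab_i$. Thus $u(\mathcal H^{ab},c)=u(\mathcal H,c)$: every model of $\mathcal H^{ab}$ satisfies $\mathcal H$, and a model of $\mathcal H$ can be extended by $ab_i\leftrightarrow\neg c_i$. Under rule (1) the rewriting does not affect derivable weights either, since repeating a premise does not change a minimum.

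The *loss factors* $L(n)$ and $L_{ab}(n)$ are the least numbers such that

$$\mathrm{res}(\mathcal H,c)\le L(n)\,u(\mathcal H,c),\qquad \mathrm{res}(\mathcal H^{ab},c)\le L_{ab}(n)\,u(\mathcal H,c)$$

whenever $\mathcal H$ is classically consistent and has at most $n$ letters outside $c$. The abnormality letters are not counted in $n$. Completeness would mean a loss factor of 1.

*N.B.: Classical consistency cannot simply be dropped.* In the example of [6], raise the third bound to 0.7, so that $\mathrm{Prob}(\neg r\vee q)\ge0.7$, $\mathrm{Prob}(r)\ge0.6$ and $\mathrm{Prob}(\neg q)\ge0.7$. For the query $\neg q\vee r$ we then have $u=0$ and $\mathrm{res}=0.3$.

## 3. Semantics in terms of covers

Identify the interpretations falsifying $c$ with $X=\{0,1\}^n$. Those which also falsify $c_i$ form a subcube $Q_i$, called a *cube* for short, to which we give the cost $\varepsilon_i$. Empty $Q_i$ are discarded. The *letters* of a cube are the coordinates that it fixes, and their number is its *width*. Consider three quantities.

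- $\tau^*$ is the minimum of $\sum_i y_i\varepsilon_i$ over all $y\ge0$ such that $\sum_{i:\,x\in Q_i}y_i\ge1$ for every $x\in X$.
- $\tau$ is the least total cost of a subfamily covering $X$.
- $\tau_T$ is the least cost of a *search tree*. This is a decision tree on $X$, with no letter queried twice on a path, in which each leaf is labelled by a cube containing all the points that reach it. Its cost is the sum, over the leaves, of the costs of their labels.

All three are infinite if the cubes do not cover $X$, and $\tau^*\le\tau\le\tau_T$. The next two propositions collect standard arguments (see [1], [4], [11]).

**Proposition 1:** *We have $\mathrm{res}(\mathcal H,c)=\min(1,\tau_T)$ and $\mathrm{res}(\mathcal H^{ab},c)=\min(1,\tau)$. If $\mathcal H$ is classically consistent, then $u(\mathcal H,c)=\min(1,\tau^*)$.*

**Proof:** When a refutation is unfolded into a tree, its doubt is the sum of the doubts at the leaves, truncated at 1. Start at the empty clause, query the resolved letter unless its value is known, move to the falsified premise, and repeat. This gives a search tree using each leaf of the refutation at most once.

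Conversely, work upwards in a search tree. At a node querying $v$, resolve the clauses of the two children if both mention $v$, and otherwise keep one which does not. The root receives a subclause of $c$, which is refuted at no further cost. This proves the first equality.

If $(Q_i)_{i\in I}$ covers $X$, the clauses of doubt 0 in $\mathcal H^{ab}$ and the negated query yield a subclause of $\bigvee_{i\in I}ab_i$ by classical resolution. It remains to use each $\neg ab_i$ at most once. Conversely, let $I$ index the clauses $\neg ab_i$ used in a refutation. A point of $X$ outside $\bigcup_{i\in I}Q_i$, extended by making $ab_i$ false exactly on $I$, would satisfy all its premises. Hence $I$ gives a cover.

By duality, $\tau^*$ is the supremum of the total masses of measures $\mu$ on $X$ with $\mu(Q_i)\le\varepsilon_i$ for all $i$. Every model of $\mathcal H$ restricts to such a measure. Every such measure of mass at most 1 extends to a model, by putting the missing mass on a classical model of the $c_i$. Q.E.D.

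Every weighted cover arises from a classically consistent base: write each cube as a clause, add one new letter to all these clauses, and take that letter as the query. Costs can also be scaled down so that no truncation occurs. Therefore

$$L(n)=\sup\frac{\tau_T}{\tau^*},\qquad L_{ab}(n)=\sup\frac{\tau}{\tau^*},$$

over weighted covers in dimension at most $n$ with $\tau^*>0$. (If $\tau^*=0$, the cubes of cost 0 cover $X$ and $\tau_T=0$.)

**Proposition 2:** *$\tau\le(1+n\ln2)\,\tau^*$.*

**Proof:** Take an optimal $y$, and select each $Q_i$ independently with probability $1-2^{-ny_i}\le y_i\,n\ln2$. The expected number of uncovered points is at most 1. Each of them lies in a cube of cost at most $\tau^*$, which we add. Q.E.D.

**Remark:** Taking $c$ empty gives a weak form of refutation completeness for every base on $n$ letters. Suppose that $\mathcal H$ has no probabilistic model even after its doubts are multiplied by $L(n)$. Then $\tau_T\le L(n)\tau^*<1$, so (2) derives the empty clause with a positive weight. The same holds for derivations from $\mathcal H^{ab}$, with $L_{ab}(n)$ in place of $L(n)$.

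## 4. The loss of plain resolution

**Theorem 1:** *For classically consistent propositional bases and clausal queries, and every $n\ge1$,*

$$\frac{2^{\,n-2\sqrt n}}{4\sqrt n}\ \le\ L(n)\ \le\ 128\,(n+1)^3\,2^{\,n-\sqrt{2n}}.$$

The upper bound requires a single tree which is economical for cubes of all costs at once. The following lemma supplies it. Its proof builds on Razborov's encoding [15] for Håstad's switching lemma [9]. The idea of replacing the width of the cubes by the logarithm of their number appears in Rossman [16].

**Lemma 1.1:** *Let $Q_1,\dots,Q_m$ cover $\{0,1\}^n$, and give them integer ranks $4\le k_1\le\dots\le k_m$ with $\sum_i2^{-k_i}\le1/16$. There is a random search tree in which, for every $k\ge4$, the expected number of leaves with a label of rank $k$ is at most $2(n+1)\,2^{n-n/(2k)}$.*

**Proof:** Put $\pi_k=2^{1/k}-1$. Give the letters independent integer *deadlines* $d_v$, with $\Pr(d_v>k)=\pi_k$ for $k\ge1$. The tree treats $i=1,\dots,m$ in turn:

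- It queries all unqueried letters with $d_v\le k_i$.
- If the answers so far contradict $Q_i$, it passes to the next cube.
- Otherwise it *opens* $Q_i$: it queries the remaining letters of $Q_i$, and stops with this label if all the answers agree with it.

Fix $k$. A *run* is a vector of deadlines together with a leaf of its tree whose label has rank $k$. Its weight is the probability of the deadlines. We must bound the total weight $W$ of the runs.

*(a) Describing a run.* Let $i_1<\dots<i_{\ell+1}$ index the cubes opened on the way to the leaf, and put $\kappa_j=k_{i_j}$. Let $V_j$ be the set of letters of $Q_{i_j}$ occurring in no earlier opened cube. Let $D_j$ be the set of letters whose answers contradict $Q_{i_j}$. For $j\le\ell$ this set is nonempty, and its letters were unqueried when $Q_{i_j}$ was opened. Hence $D_j\subseteq V_j$, and $d_v>\kappa_j$ on $D_j$. Put $D=\bigcup_jD_j$.

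The *trace* of the run is $(i_1,D_1,\dots,i_\ell,D_\ell,i_{\ell+1})$. Its *record* $\sigma$ assigns to each $v\notin D$ its answer if $d_v\le k$, and the symbol $*$ otherwise. Trace and record determine all the answers on the path. So the runs with a given trace and record have total weight at most

$$\prod_{j\le\ell}\pi_{\kappa_j}^{|D_j|}\ \prod_{v\notin D}f(\sigma_v),\qquad\text{where } f(0)=f(1)=1-\pi_k,\quad f(*)=\pi_k.\tag{3}$$

*(b) An auxiliary walk.* Put $B=2-\pi_k$, and draw $\omega\in\{0,1,*\}^n$ with independent coordinates of law $f/B$. Regard $*$ as compatible with both truth values. Each coordinate is then compatible with a prescribed value with probability $1/B$.

The walk starts from $\rho=\omega$. At step $j$ it selects the first cube of rank at most $k$, after the one last selected, which is compatible with $\rho$. Define $\kappa_j$ and $V_j$ from the selected cubes as in (a). The walk halts if there is no such cube or if $V_j$ is empty. Otherwise it draws a nonempty $D_j\subseteq V_j$ with probability $\pi_{\kappa_j}^{|D_j|}/g_j$, where

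$$g_j=(1+\pi_{\kappa_j})^{|V_j|}-1=2^{|V_j|/\kappa_j}-1.$$

It then resets $\rho$ on $V_j$, so as to contradict the cube on $D_j$ and agree with it on $V_j\setminus D_j$. At most $n$ steps are completed.

Take the trace and record of a run. Say that $\omega$ *encodes* them if it equals $\sigma$ outside $D$ and is compatible with $Q_{i_j}$ on each $D_j$. This has probability $B^{-n}\prod_{v\notin D}f(\sigma_v)$.

Suppose that $\omega$ encodes them and that the walk has followed the trace through step $j-1$, where $j\le\ell+1$. We claim that it selects $Q_{i_j}$ next. At this moment $\rho$ equals the answers of the run on $V_1\cup\dots\cup V_{j-1}$, and equals $\omega$ elsewhere. Any intermediate cube was passed in the run because of a letter which either belongs to that union, or lies outside it and has deadline at most $\kappa_j$. In the second case the letter is outside $D$, so its answer is in the record. In both cases $\rho$ contradicts the cube. On the other hand, $\rho$ is compatible with $Q_{i_j}$. This holds on the earlier $V_h$ because the cube was opened, on $V_j\setminus D_j$ by the definition of the record, and on $D_j$ by that of encoding. The claim follows.

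For a fixed trace, different records are encoded by different $\omega$. By (3), the runs with that trace therefore weigh at most $B^ng_1\cdots g_\ell$ times the probability that the walk follows it. Summing over traces gives

$$W\le B^n\ \mathbb E\sum_{\ell}g_1\cdots g_\ell,\tag{4}$$

where $\ell$ ranges from 0 to the number of completed steps.

*(c) Estimating the walk.* Put $s_h=\sum_{j\le h}(|V_j|-\kappa_j)$, with $s_0=0$. The inequality $2z-1\le z^2$ gives

$$\log_2g_j\le\frac2{\kappa_j}\,(|V_j|-\kappa_j).$$

The coefficients $2/\kappa_j$ are nonincreasing and at most $1/2$. Summation by parts yields $\log_2(g_1\cdots g_\ell)\le\frac12\max_{0\le h\le\ell}s_h$. Since $B\ge\sqrt2$, each product in (4) is at most $\sum_hB^{s_h}$, where $h$ has the same range as $\ell$.

The walk can begin by selecting given cubes $Q_{i_1},\dots,Q_{i_h}$ only if $\omega$ is compatible with each of them on the corresponding $V_j$. This has probability $B^{-\sum_j|V_j|}$. Consequently

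$$\mathbb E\sum_hB^{s_h}\le\prod_{i:\,k_i\le k}\bigl(1+B^{-k_i}\bigr)\le\exp\Bigl(2\sum_i2^{-k_i}\Bigr)<2,$$

where we used $(2/B)^{k_i}\le(1+\pi_k)^k=2$. Thus $W\le2(n+1)B^n$. Finally $\pi_k\ge(\ln2)/k$, so $B\le2e^{-\pi_k/2}\le2^{1-1/(2k)}$. Q.E.D.

**Proof of Theorem 1:** Keep only a cheapest subcover, of total cost $E=\tau$. By a limiting argument we may assume that its costs are positive. Give its cubes the ranks $k_i=4+\lceil\log_2(E/\varepsilon_i)\rceil$. After sorting, Lemma 1.1 applies, and $\varepsilon_i\le32E\,2^{-k_i}$. Hence

$$\tau_T\le64(n+1)\,\tau\,2^n\sum_{k\ge4}2^{-k-n/(2k)}\le64(n+1)(2n+1)\,2^{n-\sqrt{2n}}\,\tau.$$

Indeed, each term of the sum is at most $2^{-\sqrt{2n}}$, and so is the whole tail $k>2n$. Proposition 2 now gives the upper bound.

For the lower bound we use the familiar blocks of parities (see [14]). Split the letters into $b=\lceil\sqrt n\rceil$ nonempty blocks of size at most $b$. Each assignment of odd parity to one block defines a cube of cost 1. Each of the $2^{n-b}$ points whose blocks are all even is a cube of cost 0. Then $\tau^*\le b\,2^{b-1}$.

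A point whose blocks are all even lies in no other cube, so its leaf in any search tree has depth $n$. The sibling of this leaf is a point with an odd block, and costs 1. These siblings are distinct, so $\tau_T\ge2^{n-b}$. Therefore

$$L(n)\ge\frac{2^{n-2b+1}}{b}\ge\frac{2^{n-2\sqrt n}}{4\sqrt n}.$$

Q.E.D.

## 5. The loss with abnormality literals

**Theorem 2:** *For classically consistent propositional bases and clausal queries,*

$$L_{ab}(n)\le1+n\ln2\qquad\text{and}\qquad\lim_{n\to\infty}\frac{L_{ab}(n)}n=\ln2.$$

The inequality is Proposition 2. For the limit we take many random cubes of width $k$. They cover the points almost evenly, so that $\tau^*$ is close to $2^k$. Frieze and Wormald [7] show that, when $k-\log_2n\to\infty$, about $2^kn\ln2$ random cubes are needed to cover all points. This does not suffice here, because a subcover is chosen after the cubes have been seen. We need a failure probability small enough for a union bound over subfamilies. The next lemma obtains it by allowing a point to lie in a few cubes. Some extra letters will then remove this allowance.

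Fix $0<\delta<1/10$. Choose $0<\gamma<1/2$ so that Hamming balls of radius $\gamma n$ contain at most $e^{\delta n/2}$ points. Put

$$k=\lceil(3/\gamma)\ln n\rceil,\qquad p=2^{-k}\le n^{-4},\qquad t=\lfloor(\ln2-4\delta)\,n/p\rfloor.$$

**Lemma 2.1:** *Let $Q_1,\dots,Q_t$ be independent uniformly random cubes of width $k$ in $\{0,1\}^n$. For every constant $A$ and all sufficiently large $n$, with probability at least $1-e^{-At}$ some point lies in at most $\delta n$ of them.*

**Proof:** Put $K=\lceil\sqrt n\rceil$, and let $R$ range over the cubes of width $K$. For a probability distribution $\nu$ on $\{0,1\}^n$, let $\mathrm{Ent}(\nu)$ be its entropy in natural logarithms. Let $S(\nu)$ be the average over $R$ of $(2^K\nu(R))^n$. By Jensen's inequality $S(\nu)\ge1$, with equality for the uniform distribution. Define

$$J_j(\nu)=\mathrm{Ent}(\nu)-\frac1\delta\sum_{i\le j}\nu(Q_i)-\delta\ln S(\nu),\qquad\Phi_j=\max_\nu J_j(\nu).$$

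Then $\Phi_0=n\ln2$. If $\Phi_t\ge0$, a maximizer satisfies $\sum_i\nu(Q_i)\le\delta n$, and the required point exists.

Condition on $Q_1,\dots,Q_j$, suppose that $\Phi_j\ge2\delta n$, and fix a maximizer $\nu$ of $J_j$. We study the decrease $\Delta=\Phi_j-\Phi_{j+1}$ caused by $Q=Q_{j+1}$. All estimates below are uniform in $j$ and in the earlier cubes.

*(a) The maximizer is spread out.* Let $Z(x)$ be the number of $i\le j$ with $x\in Q_i$. The distribution $\nu$ has full support, since entropy has infinite slope at a zero coordinate while the other terms are smooth. Put

$$w(R)=\frac{\nu(R)^n}{\sum_{R'}\nu(R')^n},\qquad\psi(x)=\sum_{R\ni x}\frac{w(R)}{\nu(R)}.$$

Thus $w$ is a probability distribution, $\psi\ge0$ and $\mathbb E_\nu\psi=1$. The Lagrange condition says that, for some constant $\lambda$,

$$-\ln\nu(x)-Z(x)/\delta=\lambda+\delta n\,\psi(x)\quad\text{for all }x.\tag{5}$$

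Averaging under $\nu$ gives

$$\Phi_j=\lambda+\delta n-\delta\ln S(\nu).\tag{6}$$

Hence $\lambda\ge\delta n$, and (5) shows that $\nu(x)\le e^{-\delta n}$ for all $x$.

Also $\delta\ln S(\nu)\le n\ln2$, because $\Phi_j\ge0$. There are at most $3^n$ cubes $R$, so each satisfies $2^K\nu(R)\le C$, where $C=3\cdot2^{1/\delta}$. Splitting $Q$ into cubes of width $K$, we find that $q=\nu(Q)$ is at most $Cp$. Evaluating $J_{j+1}$ at $\nu$ gives, for every $Q$,

$$\Delta\le Cp/\delta.\tag{7}$$

*(b) For most cubes, $q$ is close to $p$.* Clearly $\mathbb E\,q=p$. For a set $U$ of letters, write $\hat\nu(U)=\mathbb E_\nu(-1)^{\sum_{v\in U}x_v}$. By Parseval's identity,

$$\mathrm{Var}(q/p)=\sum_{U\ne\emptyset}\hat\nu(U)^2\,\Pr(U\text{ is contained in a random set of }k\text{ letters}).$$

The same formula with $K$ in place of $k$ gives the variance of $2^K\nu(R)$ for a uniform $R$, which is at most $C^2$. Each probability in the sum is at most $k/K$ times its counterpart for $K$. Thus $\mathrm{Var}(q/p)\le C^2k/K=o(1)$.

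*(c) The cost of avoiding $Q$.* Let $\nu'$ be $\nu$ conditioned on the complement of $Q$. Put

$$b_R=\frac{\nu(Q\cap R)}{\nu(R)},\qquad a_R=\frac{\nu'(R)}{\nu(R)}=\frac{1-b_R}{1-q}.$$

We have $\nu'(Q)=0$ and $\mathrm{Ent}(\nu')=-\mathbb E_{\nu'}\ln\nu+\ln(1-q)$. Moreover $\mathbb E_{\nu'}\psi=\mathbb E_wa_R$ and $S(\nu')/S(\nu)=\mathbb E_wa_R^n$. Averaging (5) under $\nu'$ and comparing with (6), we obtain

$$\begin{aligned}\Delta\le\Phi_j-J_{j+1}(\nu')&=-\ln(1-q)+\delta\ln\mathbb E_wa_R^n-\delta n\,(\mathbb E_wa_R-1)\\&\le-\ln(1-q)+\delta\,\mathbb E_w\bigl[a_R^n-1-n(a_R-1)\bigr].\end{aligned}$$

Since $0\le a_R\le1/(1-q)$, Taylor's formula bounds the bracket by $\frac12n^2(1-q)^{-n}(q-b_R)^2$. Since $nq=o(1)$, it follows for large $n$ that

$$\Delta\le q+2n^2q^2+n^2\,\mathbb E_wb_R^2.\tag{8}$$

The middle term is $o(p)$. For the last term, note that two points at distance $d$ both lie in $Q$ with probability at most $p(1-d/n)^k$. For $d>\gamma n$ this is at most $p\,n^{-3}$. By (a), a ball of radius $\gamma n$ has $\nu$-mass at most $e^{-\delta n/2}$. Expanding $b_R^2$ as a sum over pairs of points of $R$ therefore gives

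$$\mathbb E_Q\,b_R^2\le p\,\bigl(n^{-3}+e^{-\delta n/2}/\nu(R)\bigr).$$

The average of $\nu(R)$ is $2^{-K}$, so Chebyshev's sum inequality gives

$$\mathbb E_w\frac1{\nu(R)}=\frac{\sum_R\nu(R)^{n-1}}{\sum_R\nu(R)^n}\le2^K.$$

The last term of (8) thus has expectation at most $p\,(n^{-1}+n^22^Ke^{-\delta n/2})=o(p)$. By Markov's inequality and (b), there is $\eta=\eta(n)\to0$ such that

$$\Pr\bigl(\Delta>(1+\delta)p\bigr)\le\eta.\tag{9}$$

*(d) Summing the decreases.* Call step $j+1$ *bad* if $\Phi_j\ge2\delta n$ and $\Delta>(1+\delta)p$. Put $\theta=\delta^2/C$. By (9), each step is bad with conditional probability at most $\eta$. The probability of at least $\theta t$ bad steps is therefore at most $2^t\eta^{\theta t}$, which is below $e^{-At}$ for large $n$.

Suppose that there are fewer than $\theta t$ bad steps. If $\Phi_0,\dots,\Phi_j$ are all at least $2\delta n$, with $j<t$, then (7) gives

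$$\Phi_{j+1}\ge n\ln2-(1+\delta)pt-\theta t\,Cp/\delta=n\ln2-(1+2\delta)pt\ge2\delta n.$$

By induction $\Phi_t\ge2\delta n$. Q.E.D.

**Proof of Theorem 2:** Add $m=\lceil\sqrt\delta\,n\rceil$ letters $z_1,\dots,z_m$, and put $s=\lceil8n/(\delta^2mp)\rceil$. For each $j\le m$, draw $s$ random cubes of width $k$ on the first $n$ letters, all independently, and add the condition $z_j=1$ to each. These $ms$ cubes have cost 1. Call $(x,z)$ *admissible* if $z$ has at most $\delta n$ zeros. Every other point is made a cube of cost 0.

An admissible point has at least $(1-\sqrt\delta)m$ ones in $z$. The number of cubes containing it is thus binomial, with mean at least

$$M=(1-\sqrt\delta)\,msp\ge4n/\delta^2.$$

By Chernoff's bound this number is below $(1-\delta)M$ with probability at most $e^{-2n}$. There are at most $4^n$ points, so with probability tending to 1 this happens to no admissible point. In that case take $y_i=1/((1-\delta)M)$ on the cubes of cost 1, and $y_i=1$ on the others. This gives

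$$\tau^*\le\frac1{(1-\delta)(1-\sqrt\delta)\,p}.$$

Next, $t\le ms=O(t)$. For a suitable constant $A$, there are therefore at most $2^{ms}\le e^{At/2}$ ways of choosing $t$ of the random cubes. By Lemma 2.1 and a union bound, with probability tending to 1 every such choice admits an $x$ which meets the conditions on the first $n$ letters of at most $\delta n$ chosen cubes. Set to 0 the letters $z_j$ occurring in those few cubes, and set the others to 1. The point $(x,z)$ is admissible and lies in none of the chosen cubes. Hence $\tau>t$.

For large $n$ both properties hold for some outcome, so

$$L_{ab}(n+m)\ge(1-\delta)(1-\sqrt\delta)\,pt.$$

Since $L_{ab}$ is nondecreasing,

$$\liminf_{n\to\infty}\frac{L_{ab}(n)}n\ge\frac{(1-\delta)(1-\sqrt\delta)(\ln2-4\delta)}{1+\sqrt\delta}.$$

Letting $\delta\to0$ completes the proof. Q.E.D.

**Corollary:** *For every fixed $\alpha<\ln2$ and all large $n$, a loss of at least $\alpha n$ with abnormality literals occurs on a classically consistent base with polynomially many clauses, each of length $O(\log n)$. The polynomial and the implied constant depend on $\alpha$.*

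**Proof:** For fixed $\delta$, the random cubes already satisfy these bounds. Only the exclusion of inadmissible points must be changed. Split $z$ into groups of at most $\lceil\log_2n\rceil$ letters, using $O(n/\log n)$ groups. Let new letters hold the number of zeros of each group in binary, and add these numbers along a balanced binary tree. This takes $O(n\log\log n/\log n)=o(n)$ new letters, all determined by $z$. Each count, each addition and the final comparison with $\delta n$ involves $O(\log n)$ letters, so it can be imposed by polynomially many certain clauses of that length. Neither $\tau$ nor $\tau^*$ changes. Q.E.D.

**Remark:** The lower bound is not peculiar to resolution. Consider any argument which derives the query classically from some premises and charges at least the sum of their doubts. Those premises give a cover, so the argument cannot certify a doubt below $\min(1,\tau)$. Resolution with abnormality literals is optimal among such arguments, and Theorem 2 gives the asymptotic worst-case loss of the best of them.

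## 6. Illustrative example

Three departments are invited to a meeting. Department $i$ has two delegates, whose presence is denoted by $x_i$ and $y_i$. The base says:

1. Each department is represented with probability at least 0.9. This gives the three clauses $(x_i\vee y_i,\,0.1)$.
2. If delegates of two different departments come, the meeting is certainly not quiet. This gives twelve clauses such as $(\neg x_1\vee\neg y_2\vee\neg\mathit{quiet},\,0)$.

The query is $\neg\mathit{quiet}$. A quiet meeting satisfying the certain clauses falsifies at least two uncertain ones, so its probability is at most 0.15. This value is reached by giving probability 0.05 to each of the three quiet meetings attended by one $x_i$ alone. Any two uncertain clauses suffice to prove the query and no single one does, so $\tau=0.2$.

A search tree can examine the first department, and then examine the second on each of the two branches where a delegate was found. It has three leaves of positive cost.

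Two such leaves cannot suffice. One of them would contain the meeting attended by nobody, and the other would require some particular delegate to be present. The first would then contain the five meetings attended by one other delegate alone, so it could not be labelled by any uncertain clause. Hence $\tau_T=0.3$.

| Method | Lower bound on $\mathrm{Prob}(\neg\mathit{quiet})$ |
|---|---|
| Rule (2) on $\mathcal H$ | 0.70 |
| Rule (2) on $\mathcal H^{ab}$ | 0.80 |
| Probabilistic entailment | 0.85 |

If the weights are read as necessity degrees, rule (1) gives 0.9 with either encoding.

## 7. Concluding remarks

For classically consistent propositional bases, the incompleteness of probabilistic resolution has two sources. The first is that a premise is charged every time it is used. This can cost a factor $2^{n-\Theta(\sqrt n)}$, and abnormality literals remove it entirely. The second is that a refutation relies on one sufficient sub-base, whereas the optimal bound may use premises fractionally. In the worst case this costs $(\ln2+o(1))\,n$, as much for clauses as for arbitrary formulas.

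The coefficient of $\sqrt n$ in Theorem 1 is not determined here; it is only confined between $\sqrt2$ and $2$. The bases giving that lower bound also have exponentially many clauses, in contrast with those of the corollary to Theorem 2.
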